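\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\inc}{\overline}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\Prem}{\mathit{Prem}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Sent}{\mathit{Sent}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\sarg}{\mathit{Arg}_s}
\newcommand{\warg}{\mathit{Arg}_w}
\newcommand{\sm}{\setminus}

\title{What Arguments Can Make a Doubter Believe:\\ Revision in Structured Bipolar Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
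The structured bipolar argumentation frameworks (SBAFs) of M\"uller, Vesic and Yun specify which sets of sentences are reasonable for an agent who is free to doubt premises. This paper determines what a debate does to an agent who enters it with arbitrary compatible beliefs. In every finite SBAF, repeatedly accepting a conclusion demanded by weak adequacy, and dropping what contradicts it, leads to a unique weakly adequate extension. Each debate thus induces a belief revision operator. Our main result is a representation theorem for frameworks whose undercutting sentences have minimal arguments, a class containing all saturated ones: their operators are exactly those satisfying four independent postulates. Whether observed belief changes can be explained by one such framework is decidable in polynomial time, while the question is NP-hard for unrestricted SBAFs. For all finite SBAFs, we characterise revision by a discussion game with doubt and show that computing it is linear-time equivalent to solving B\"uchi games. Finally, we answer the open question of whether weak coherence corresponds to complete semantics. There is an exact correspondence when undercutters used as premises have minimal arguments, and there is none in general.
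\end{abstract}

\noindent Doubt; Bipolar Argumentation; Structured Argumentation; Belief Revision; Discussion Games

\section{Introduction}

People come to a debate with opinions of their own, and the arguments they hear are meant to change some of them. What an agent should believe afterwards therefore depends both on the arguments and on what they believed before. The semantics of abstract argumentation \cite{Dung} use only the first input. They list the reasonable outcomes, but they do not assign an outcome to a given agent.

This matters most once agents may \emph{doubt}. M\"uller, Vesic and Yun \cite{MVY} introduced structured bipolar argumentation frameworks (SBAFs), in which an agent can refuse an unattacked argument by withholding one of its premises. Their \emph{weakly adequate} extensions are sets of sentences that are reasonable under this liberty. The empty set is always among them, so a debate has force only over agents who already believe something. The authors remark that it may consequently be hard to make anybody accept an argument. We ask exactly how much force remains: which changes of belief can a debate bring about?

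\begin{example}\label{ex:fire}
A fire broke out on an island at nine, and there is a debate about Tom. The ferry log lists him ($Log$), so he took the evening ferry ($Fer$). If he took it, he was on the island at nine ($Isl$). Being there, he will have seen the fire ($Saw$), and he will have been the one who called for help ($Call$). Somebody asserts that Tom missed the fire ($Miss$), which contradicts $Saw$ and undercuts the inference to $Call$.

Consider an agent who believes $Log$ and $Saw$, and also that Tom was at home on the mainland ($Home$). They have to accept $Fer$ and then $Isl$, which costs them $Home$. Only now do they have an argument for $Saw$. That argument answers $Miss$, so they have to accept $Call$ too. An agent who starts with $Log$ and $Home$ stops at $Isl$. An agent who believes only $Home$ doubts the log and is not moved at all.
\end{example}

In this process beliefs are lost as well as gained, and each change affects which arguments can be defended. It is not evident that it stops, or that its outcome is independent of the order of the steps. We prove the following.

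\begin{enumerate}
\item In every SBAF the process has a unique outcome. This defines a \emph{revision operator} from compatible sets of sentences onto weakly adequate extensions (Theorem~\ref{thm:op}).
\item Call an SBAF \emph{voiced} if each undercutting sentence has a minimal argument. This is one half of the saturation condition of \cite{MVY}. The operators of voiced SBAFs are exactly those that satisfy four postulates, none of which mentions arguments, attack or support. We also characterise the operators of saturated and strongly saturated SBAFs (Theorem~\ref{thm:rep}).
\item Given only the beliefs of some agents before and after a debate, one can decide in polynomial time whether a single voiced SBAF explains all the changes. For unrestricted SBAFs this is NP-hard (Theorem~\ref{thm:data}).
\item In every SBAF, an agent acquires a sentence exactly if they lose a discussion game in which they may doubt, object and counterargue. Computing the revision is linear-time equivalent to solving B\"uchi games (Theorems~\ref{thm:game} and~\ref{thm:buchi}).
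\item The weakly coherent extensions of an SBAF are exactly the complete extensions of an associated abstract framework, provided that undercutters used as premises have minimal arguments. There is a converse, and the proviso cannot be dropped (Theorem~\ref{thm:complete}). This answers the question left open in \cite[Section 4.1]{MVY}.
\end{enumerate}

Section~\ref{sect:pre} recalls SBAFs. Section~\ref{sect:rev} defines revision and characterises it. Section~\ref{sect:int} relates it to games and to complete semantics, and Section~\ref{sect:rel} discusses earlier work. All proofs are in the appendix.

\section{Preliminaries}\label{sect:pre}

An abstract argumentation framework (AF) is a finite set $A$ with an attack relation $\to$ \cite{Dung}. Attacks extend to sets in the usual way. A set $E\subseteq A$ \emph{defends} $a$ if it attacks every attacker of $a$. It is \emph{self-defending} if it defends all its members, \emph{admissible} if it is also conflict-free, and \emph{complete} if moreover it contains everything it defends. The remaining definitions of this section come from \cite{MVY}, apart from the terms ``position'' and ``voiced''.

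\begin{definition}[SBAF]
A language is a set of sentences with a symmetric incompatibility relation and a partial function $n$ that gives names to arguments. We write $\inc{s}$ for the set of sentences incompatible with $s$, and $\inc{X}=\bigcup_{s\in X}\inc{s}$.

An argument $a=\pair{\Prem(a)}{\Conc(a)}$ consists of a finite non-empty set of premises and a conclusion. Together these form $\Sent(a)$. The \emph{minimal argument} for $s$ is $m_s=\pair{\{s\}}{s}$. Nothing is incompatible with its name.

An SBAF is given by a language and a finite set $A$ of arguments. The \emph{undercutters} of $a$ are $U(a)=\inc{n(a)}\cap\Sent(A)$, with $U(a)=\emptyset$ if $a$ has no name. An argument $b$ \emph{attacks} $a$ if $\Conc(b)\in\inc{\Sent(a)}\cup U(a)$. A set $E$ \emph{supports} $a$ if $\Prem(a)\subseteq\Sent(E)$.
\end{definition}

Here $\Sent$, $\Conc$ and $U$ extend to sets of arguments by collecting their values. Sentences outside $\Sent(A)$ play no further role. When constructing an SBAF, we simply state $U(a)$ for non-minimal $a$, since any choice can be realised with a fresh name.

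\begin{definition}[Voiced and Saturated SBAFs]
An SBAF is \emph{voiced} if $m_u\in A$ for all $u\in U(A)$. It is \emph{saturated} (resp.\ \emph{strongly saturated}) if it is voiced and, for all incompatible $s,t\in\Sent(A)$, at least one (resp.\ both) of $m_s,m_t$ is in $A$.
\end{definition}

\begin{definition}[Semantics]
A set $E\subseteq A$ is \emph{weakly coherent} if it is admissible and contains every $a$ with $U(a)\cap\Sent(E)=\emptyset$ that it supports and defends.

A \emph{position} is a set $S\subseteq\Sent(A)$ that is compatible, i.e.\ $S\cap\inc{S}=\emptyset$. Put
\[
\sarg(S)=\{a\in A\mid \Prem(a)\subseteq S,\ U(a)\cap S=\emptyset\}
\]
and $B(S)=\{a\in\sarg(S)\mid\Conc(a)\in S\}$. Let $\Init(S)$ be the largest admissible subset of $B(S)$. The \emph{weak argument set} $\warg(S)$ is the union of the sets
\[
R_0(S)=\Init(S),\qquad R_{k+1}(S)=\{a\in\sarg(S)\mid R_k(S)\text{ defends }a\}.
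\]
A position $S$ is \emph{weakly adequate} if $\Conc(\warg(S))\subseteq S$. It is \emph{strongly adequate} if $\sarg(S)$ is self-defending and $\Conc(\sarg(S))\subseteq S$.
\end{definition}

We use two facts from \cite[Lemmas 2, 5, 6 and Proposition 4]{MVY}. They hold for every position $S$ of every SBAF.
\begin{enumerate}[label=(F\arabic*)]
\item $B(S)$ is conflict-free. Hence $\Init(S)$ exists and contains every self-defending subset of $B(S)$.
\item The sets $R_k(S)$ increase with $k$. Their union $\warg(S)$ is admissible and contains each member of $\sarg(S)$ that it defends.
\end{enumerate}

\section{Revising Positions}\label{sect:rev}

We first show that every debate determines a revision operator. We then ask which operators, and which observations, debates can account for.

\subsection{The Revision Operator}

A position fails to be weakly adequate when it commits the agent to an argument whose conclusion they do not hold. The direct repair is to accept that conclusion.

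\begin{definition}[Steps and Runs]
Write $S*c=(S\sm\inc{c})\cup\{c\}$. There is a \emph{step} $S\Rightarrow S*c$ from a position $S$ whenever $c\in\Conc(\warg(S))\sm S$. A \emph{run} is a sequence of zero or more consecutive steps.
\end{definition}

\begin{example}\label{ex:formal}
Example~\ref{ex:fire} has the arguments
\begin{gather*}
a_1=\pair{\{Log\}}{Fer},\quad a_2=\pair{\{Fer\}}{Isl},\quad a_3=\pair{\{Isl\}}{Saw},\\
a_4=\pair{\{Miss\}}{Miss},\quad a_5=\pair{\{Isl\}}{Call},
\end{gather*}
with $Home\in\inc{Isl}$, $Miss\in\inc{Saw}$ and $U(a_5)=\{Miss\}$. The attacks are $a_3\to a_4$, $a_4\to a_3$ and $a_4\to a_5$. From $\{Log,Home,Saw\}$, three steps lead to $\{Log,Fer,Isl,Saw,Call\}$. The last step is possible because $a_3$ has entered the initial set, where it defends $a_5$.
\end{example}

An \emph{operator} is any map $\sigma$ from positions to positions. We consider the following postulates, in which $S$ and $T$ range over positions.
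\begin{description}
\item[Doubt:] $\sigma(\emptyset)=\emptyset$.
\item[Conservatism:] $S\sm\sigma(S)\subseteq\inc{\sigma(S)}$.
\item[Cumulativity:] If $S\cap\sigma(S)\subseteq T\subseteq S\cup\sigma(S)$, then $\sigma(T)=\sigma(S)$.
\end{description}
The first says that an agent who grants nothing cannot be moved. The second says that a belief is only given up for one that contradicts it. The third says that making some of the changes in advance does not alter the outcome.

\begin{theorem}\label{thm:op}
In every SBAF the following hold.
\begin{enumerate}[label=(\alph*)]
\item Every run from a position $S$ consists of positions and has at most $|\Sent(A)|$ steps. All maximal runs from $S$ end in the same weakly adequate position $\rho(S)$.
\item The operator $\rho$ satisfies Doubt, Conservatism and Cumulativity.
\item It is the only cumulative operator $\sigma$ that fixes every weakly adequate position and satisfies $\Conc(\warg(S))\subseteq\sigma(S)$ for all $S$.
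\end{enumerate}
\end{theorem}

We call $\rho$ the \emph{revision operator} of the SBAF. Its fixed points are the weakly adequate positions. No preference between sentences is needed to decide which beliefs have to go.

\subsection{A Representation Theorem}

Fix a finite set $V$ of sentences with a symmetric, irreflexive incompatibility relation. An SBAF is \emph{over $V$} if its positions are exactly the compatible subsets of $V$. It may thus mention further sentences, but only self-incompatible ones, which no agent can hold.

\begin{definition}[Reasons and Retractable Sentences]
Let $\sigma$ be an operator on the compatible subsets of $V$. A \emph{reason} for $c$ is a $\subseteq$-minimal position $P$ with $c\in\sigma(P)\sm P$. A sentence $t$ is \emph{retractable} if $t\in S\sm\sigma(S)$ for some position $S$.
\end{definition}

\begin{description}
\item[Persistence:] If $P$ is a reason for $c$ and $P\subseteq T$, then $P\cup\{c\}\subseteq\sigma(T)$.
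\end{description}
So an agent who holds a reason ends up with its conclusion and keeps the reason, whatever else they believe.

\begin{theorem}[Representation]\label{thm:rep}
Let $\sigma$ be an operator on the compatible subsets of $V$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\sigma$ is the revision operator of a voiced SBAF over $V$.
\item $\sigma$ satisfies Doubt, Conservatism, Cumulativity and Persistence.
\item $\sigma$ is the revision operator of an SBAF over $V$ without undercutters.
\end{enumerate}
Further, $\sigma$ is the revision operator of a saturated SBAF over $V$ iff (ii) holds and the retractable sentences form a compatible set. It is that of a strongly saturated SBAF over $V$ iff (ii) holds and no sentence is retractable.
\end{theorem}

The theorem gives the exact limits of persuasion in voiced debates. Such a debate can overturn a belief, but it cannot make an agent withdraw a reason because its conclusion is unwelcome. Saturation adds a substantive restriction: if one agent can be talked out of $s$, then nobody can be talked out of a sentence incompatible with $s$. Under strong saturation nobody is talked out of anything. Every pattern of change within these limits does occur in some debate. The framework we construct may be exponentially large in $|V|$, and it uses arguments whose conclusion is among their premises, as \cite{MVY} permits.

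\begin{example}
The postulates are independent, even without incompatibilities. On $V=\{p\}$, the constant operator $\{p\}$ violates only Doubt, and the constant operator $\emptyset$ violates only Conservatism. Now let $V=\{p,q,r\}$. The operator that adds $q$ if $p\in S$ and adds $r$ if $q\in S$, without iterating, violates only Cumulativity. The operator that sends $\{p\}$ to $\{p,q\}$ and fixes everything else violates only Persistence.
\end{example}

Revision also tells us when an agent can keep all their beliefs.

\begin{proposition}\label{prop:least}
In a voiced SBAF, a position $S$ has a weakly adequate superset iff $S\subseteq\rho(S)$, and then $\rho(S)$ is the least one. Weakly adequate positions are closed under intersection in such frameworks.

In arbitrary SBAFs, deciding whether $S$ has a weakly adequate superset is NP-complete. For strongly adequate supersets, the problem is NP-complete even in strongly saturated SBAFs.
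\end{proposition}

\subsection{Explaining Observations}

An experiment does not reveal a whole operator. It gives \emph{observations} $(S_1,T_1),\dots,(S_m,T_m)$: compatible subsets of $V$ that record what each participant believed before and after. An SBAF over $V$ \emph{explains} them if $\rho(S_i)=T_i$ for all $i$. The arguments themselves need not be known.

\begin{definition}[Pruning Test]
Put $G_i=T_i\sm S_i$ and start with $P_i=S_i\cap T_i$. As long as there are $i,j$ with $P_i\cup P_j$ compatible and a sentence $p\in P_i\cap\inc{G_j}$, delete one such $p$ from $P_i$. The observations \emph{pass} if at the end, for all $i$ and $j$:
\begin{enumerate}[label=(O\arabic*)]
\item $S_i\sm T_i\subseteq\inc{G_i}$;
\item if $G_i\neq\emptyset$, then $P_i\neq\emptyset$;
\item if $P_i\cup P_j$ is compatible, then so is $G_i\cup G_j$;
\item if $P_i\subseteq T_j$, then $G_i\subseteq T_j$.
\end{enumerate}
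\end{definition}

The set $P_i$ collects the beliefs of agent $i$ that might have been their grounds for accepting $G_i$.

\begin{theorem}\label{thm:data}
\begin{enumerate}[label=(\alph*)]
\item Observations are explained by some voiced SBAF over $V$ iff they pass the pruning test, for any order of deletions. This is decidable in polynomial time. If they pass, an explaining SBAF with at most $m|V|+2$ arguments and no undercutters can be found in polynomial time.
\item Deciding whether observations are explained by some arbitrary SBAF over $V$ is NP-hard, even if $V$ has only one incompatible pair.
\end{enumerate}
\end{theorem}

\begin{example}
Let $p$ and $c$ be the only incompatible sentences. One agent moves from $\{p\}$ to $\{p,q\}$ and another from $\{r\}$ to $\{r,c\}$. Pruning deletes $p$ from $P_1$, so (O2) fails. Each change is easy to explain alone, but no voiced debate produces both.
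\end{example}

\section{Interpreting Doubt in Games and Abstract Semantics}\label{sect:int}

We now give two other descriptions of doubt, one as a move in a discussion and one as an abstract argument.

\subsection{SBAFs and Discussion Games}

SBAFs were motivated by the view that counterarguing is only one of several critical reactions \cite{KvL}. The following game makes these reactions into moves.

\begin{definition}[Doubt Game]
Let $S$ be a position and $c\in\Sent(A)\sm S$. The sceptic, who holds $S$, opens by doubting $c$. The proponent answers each of the sceptic's moves with an argument $a\in A$. The sceptic then reacts to $a$ in one of three ways.
\begin{description}
\item[Doubt] a sentence $s\in\Prem(a)\sm S$. If $a$ answered a counterargument, any $s\in\Sent(a)\sm S$ may be doubted. The next answer must have conclusion $s$.
\item[Object] with a belief $u\in U(a)\cap S$. The next answer must have its conclusion in $\inc{u}$.
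\item[Counter] with an argument $b\in A$ that attacks $a$. The next answer must attack $b$.
\end{description}
Doubts and objections are called \emph{challenges}. A player who cannot move loses. The proponent wins an infinite play iff it contains finitely many challenges.
\end{definition}

The winning condition is a rule against begging the question. The proponent may go round in a circle when repelling counterarguments, but not when meeting challenges.

\begin{theorem}\label{thm:game}
In every SBAF, the proponent has a winning strategy in the doubt game for $S$ and $c$ iff $c\in\rho(S)$.
\end{theorem}

\begin{example}
In Example~\ref{ex:formal}, let the sceptic doubt $Call$. The proponent plays $a_5$, the sceptic counters with $a_4$, and the proponent answers with $a_3$. A sceptic who holds $\{Log,Home,Saw\}$ can repeat $a_4$ forever, or doubt $Isl$ and $Fer$ and get stuck at $a_1$. Either way the proponent wins. A sceptic who holds $\{Log,Home\}$ can alternate between doubting $Saw$ and playing $a_4$, and so wins.
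\end{example}

A \emph{B\"uchi game} is played on a finite directed graph without dead ends. Each vertex belongs to one of two players, who chooses the next edge there, and some vertices are marked. One player, here the sceptic, wins iff marked vertices are visited infinitely often. From each vertex exactly one player has a winning strategy \cite{GTW}. The winners at all $n$ vertices can be computed in time $O(n^2)$ \cite{CH}. We take an SBAF to be given by listing its incompatible pairs and the premises, conclusion and undercutters of each argument.

\begin{theorem}\label{thm:buchi}
Computing $\rho(S)$ reduces in linear time to solving a B\"uchi game. Hence it takes time $O((|A|+|\Sent(A)|)^2)$. Conversely, solving a B\"uchi game reduces in linear time to computing $\rho(S)$ in a saturated SBAF.
\end{theorem}

\subsection{SBAFs and Complete Semantics}

Complete extensions are weakly coherent \cite[Observation 8]{MVY}. The converse fails because an agent may doubt the premises of a defended argument. It can be restored by treating each doubt as an argument which nobody can accept, but which still has to be answered.

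\begin{definition}[Doubt Framework]
The \emph{doubt framework} of an SBAF is the AF obtained from $\pair{A}{\to}$ by adding, for each $s\in\Sent(A)$, an argument $d_s$ and the attacks
\[
d_s\to d_s,\qquad d_s\to a\ \text{ if } s\in\Prem(a),\qquad a\to d_s\ \text{ if } s\in\Sent(a).
\]
An SBAF is \emph{premise-voiced} if $m_u\in A$ for each $u\in U(A)$ that is a premise of some argument in $A$.
\end{definition}

\begin{theorem}\label{thm:complete}
\begin{enumerate}[label=(\alph*)]
\item The weakly coherent extensions of a premise-voiced SBAF are exactly the complete extensions of its doubt framework.
\item Up to renaming arguments, the families of weakly coherent extensions of premise-voiced SBAFs are exactly those families of complete extensions of AFs that contain $\emptyset$.
\item There is an SBAF whose weakly coherent extensions are not the complete extensions of any AF.
\end{enumerate}
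\end{theorem}

Part (a) covers all saturated SBAFs. For these, any solver for complete semantics can be used for weak coherence, at the cost of one extra argument per sentence.

\section{Related Approaches}\label{sect:rel}

\subsection{Belief Change in Argumentation}

The closest work is \cite{MVY}, which supplies the frameworks and semantics used here. It relates argument extensions to language extensions and to preferred and deductive support semantics. It does not study how an inadequate position should change.

Caminada and Pigozzi \cite{CP} repair a labelling of an AF by passing down to an admissible labelling and then up to a complete one. Gabbay and Rodrigues \cite{GR} give a numerical iteration for the same purpose. The weak argument set has this down-and-up form as well. In those constructions, whatever is discarded on the way down is forgotten. An agent in an SBAF retains beliefs they cannot yet argue for, as with $Saw$ in Example~\ref{ex:fire}. The two phases therefore have to be repeated, and this is the source of the B\"uchi condition.

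Characterising operators by postulates follows the tradition of \cite{AGM}. Cumulativity adapts the condition of that name from nonmonotonic reasoning \cite{KLM} to operators that may remove sentences. Booth et al.\ \cite{Booth} study agents whose constraints conflict with the outcome of an AF, and Diller et al.\ \cite{Diller} prove representation theorems for revising AFs. There, a framework or its outcome is adjusted to an input. Here, the framework is fixed and is itself the operator. Theorem~\ref{thm:data} is in the spirit of revealed preference tests \cite{Afriat}. It differs from the synthesis of AFs from example extensions \cite{NWJ} in that the data are changes of belief and the arguments are hidden.

\subsection{Games and Translations}

The standard games for grounded and credulous preferred semantics treat repetition in opposite ways: it counts against the proponent in the former and in the proponent's favour in the latter \cite{MC}. The doubt game combines both treatments. Challenge moves go back to formal dialectic \cite{Hamblin}, where rules against begging the question have been studied \cite{Mackenzie}, and Prakken \cite{Prakken} combines them with counterarguments. What we add is a winning condition that is sound and complete for revision in SBAFs, together with the converse reduction.

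Encoding support by auxiliary arguments is a known technique \cite{Boella}, as is the use of self-attacking arguments to impose conditions on defence \cite{DDLW}. Theorem~\ref{thm:complete} applies these techniques to premises. The key point is that each argument attacks the doubts about its own premises. This leaves admissibility unchanged and weakens only the completeness requirement.

\section{Conclusion}

A debate leaves an agent free to doubt, but once their initial beliefs are given, it determines a single revised position. That position can be computed efficiently, and each new belief in it can be justified by a strategy in a discussion. For voiced frameworks, four postulates describe all possible patterns of change, and observations can be tested against the model without reconstructing the debate. This gives a concrete form to the empirical programme suggested in \cite{MVY}.

We have not axiomatised the operators of arbitrary SBAFs. By Theorem~\ref{thm:data}(b), they admit no polynomial test on observations unless $\mathrm{P}=\mathrm{NP}$. We have also assumed that the agent has the whole debate in view. If they revise while arguments are still arriving, the outcome is a composition of revision operators, and it remains open which changes can be produced in that way.

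\newpage
\appendix
\section{Proofs}

Besides (F1) and (F2), we use two elementary facts.
\begin{enumerate}[label=(F\arabic*),start=3]
\item If $S$ is a position, $s\in S$ and $m_s\in A$, then $m_s\in\Init(S)$. Indeed, every attacker of $m_s$ has its conclusion in $\inc{s}$ and is therefore attacked by $m_s$.
\item If $X$ and $Y$ are self-defending, then $X$ attacks $Y$ iff $Y$ attacks $X$. A conflict-free set does not attack an argument that it defends.
\end{enumerate}
Note also that arguments with the same conclusion attack the same arguments.

\begin{lemma}\label{lem:transfer}
Let $S,T$ be positions with $S\cap\Sent(\warg(S))\subseteq T$. Suppose that (i) $T\cap U(\warg(S))=\emptyset$, or that (ii) the SBAF is voiced. Then $\warg(S)\subseteq\warg(T)$.
\end{lemma}
\begin{proof}
We show $R_k(S)\subseteq R_k(T)$ by induction on $k$.

By assumption, $\Sent(\Init(S))\subseteq T$. Suppose $a\in\Init(S)$ and $u\in U(a)\cap T$. This is impossible in case (i). In case (ii), $m_u$ attacks $a$, so $\Init(S)$ attacks $m_u$. Then $\Init(S)$ has a conclusion in $\inc{u}$, contradicting the compatibility of $T$. Thus $\Init(S)\subseteq B(T)$, and (F1) gives $R_0(S)\subseteq R_0(T)$.

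Now let $a\in R_{k+1}(S)$. Then $\Prem(a)\subseteq T$, and $R_k(T)$ defends $a$ by the induction hypothesis. Suppose $u\in U(a)\cap T$, so that we are in case (ii). Then $R_k(T)$ attacks $m_u$, while $m_u\in\Init(T)$ by (F3). This contradicts (F2). Hence $a\in R_{k+1}(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}(a)]
Let $S\Rightarrow S*c$. As $\warg(S)$ is conflict-free, $c$ lies neither in $\inc{\Sent(\warg(S))}$ nor in $U(\warg(S))$. In particular $c\notin\inc{c}$. So $S*c$ is a position that contains $S\cap\Sent(\warg(S))$ and is disjoint from $U(\warg(S))$. Lemma~\ref{lem:transfer} gives $\warg(S)\subseteq\warg(S*c)$.

Consider a finite run $S=S_0\Rightarrow\dots\Rightarrow S_k$ with $S_i=S_{i-1}*c_i$. The weak argument sets increase along it. Thus all $c_i$ are conclusions of the conflict-free set $\warg(S_k)$, and they are pairwise compatible. Hence no step removes any $c_i$. It follows that the $c_i$ are distinct and lie outside $S$, and that
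\begin{equation}\label{eq:run}
S_i=(S\sm\inc{D_i})\cup D_i,\qquad\text{where }D_i=\{c_1,\dots,c_i\}.
\end{equation}
So $k\le|\Sent(A)|$. A position admits no step iff it is weakly adequate.

Uniqueness follows by the usual diamond argument \cite{Newman}, using induction on the length of the longest run from $S$. Suppose $S\Rightarrow S*c$ and $S\Rightarrow S*d$ with $c\ne d$. Then $c$ and $d$ are compatible, and $d\in\Conc(\warg(S*c))\sm(S*c)$. The same holds with $c$ and $d$ exchanged. So both positions have a step to $(S*c)*d=(S*d)*c$. By the induction hypothesis each has a unique outcome, and these outcomes therefore agree.
\end{proof}

From now on, write $E_S=\warg(\rho(S))$ and $G_S=\rho(S)\sm S$. The proof shows that $\warg(S_i)\subseteq E_S$ along every run from $S$, and that
\begin{equation}\label{eq:rho}
\rho(S)=(S\sm\inc{G_S})\cup G_S,\qquad G_S\subseteq\Conc(E_S),\qquad \Sent(E_S)\subseteq\rho(S).
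\end{equation}

\begin{lemma}\label{lem:replay}
Let $S,T$ be positions with $S\cap\Sent(E_S)\subseteq T$. Suppose that (i) $(T\sm S)\cap U(E_S)=\emptyset$, or that (ii) the SBAF is voiced. Then there is a run from $T$ to $(T\sm\inc{G_S})\cup G_S$, and $E_S\subseteq E_T$.
\end{lemma}
\begin{proof}
Take a maximal run $S_0\Rightarrow\dots\Rightarrow S_k$ from $S$, with the notation of \eqref{eq:run}. Put $T_i=(T\sm\inc{D_i})\cup D_i$. Then $T_0=T$, $T_{i+1}=T_i*c_{i+1}$, and
\[
S_i\cap\Sent(E_S)\subseteq T_i,\qquad T_i\sm S_i\subseteq T\sm S.
\]
Suppose that a run leads from $T$ to $T_i$, so that $T_i$ is a position. In case (i), both $S_i$ and $T\sm S$ are disjoint from $U(\warg(S_i))$, and hence so is $T_i$. In either case Lemma~\ref{lem:transfer} gives $\warg(S_i)\subseteq\warg(T_i)$. If $i<k$, then either $c_{i+1}\in T_i$ and $T_{i+1}=T_i$, or $T_i\Rightarrow T_{i+1}$. By induction a run leads to $T_k$, and $E_S=\warg(S_k)\subseteq\warg(T_k)\subseteq E_T$.
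\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:op}(b) and (c)]
Doubt holds because premise sets are non-empty. Conservatism follows from \eqref{eq:rho}. For Cumulativity, let $T$ be a position with $S\cap\rho(S)\subseteq T\subseteq S\cup\rho(S)$. Then $S\cap\Sent(E_S)\subseteq T$. Also $T\sm S\subseteq\rho(S)$, which is disjoint from $U(E_S)$. By Lemma~\ref{lem:replay}(i), a run leads from $T$ to $(T\sm\inc{G_S})\cup G_S$. This set equals $\rho(S)$, since $S\sm\inc{G_S}\subseteq T\subseteq S\cup G_S$. Hence $\rho(T)=\rho(S)$.

The operator $\rho$ has the properties in (c), as $\warg(S)\subseteq E_S$. Let $\sigma$ have them too, and let $S\Rightarrow S*c$. The set $\sigma(S)$ is compatible and contains $c$, so
\begin{equation}\label{eq:between}
S\cap\sigma(S)\subseteq S*c\subseteq S\cup\sigma(S).
\end{equation}
By Cumulativity, $\sigma$ is constant along runs. Thus $\sigma(S)=\sigma(\rho(S))=\rho(S)$.
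\end{proof}

Write $Q_S=S\cap\Sent(E_S)$. In a voiced SBAF, Lemma~\ref{lem:replay}(ii) and \eqref{eq:rho} give, for all positions $S$ and $T$,
\begin{equation}\label{eq:persist}
Q_S\subseteq T\quad\Longrightarrow\quad Q_S\cup G_S\subseteq\Sent(E_S)\subseteq\Sent(E_T)\subseteq\rho(T).
\end{equation}

\begin{lemma}\label{lem:blocks}
Let $(P_i,K_i)_{i\in I}$ be finitely many pairs of compatible subsets of $V$ with $\emptyset\ne P_i\subseteq K_i$. Suppose that $K_i\cup K_j$ is compatible whenever $P_i\cup P_j$ is. Let $\bot$ be a new sentence that is incompatible only with itself. Then the SBAF without undercutters given by
\[
A=\{\pair{P_i}{s}\mid i\in I,\ s\in K_i\}\cup\{\pair{V\cup\{\bot\}}{\bot},\ m_\bot\}
\]
is over $V$, and $\warg(S)=\{\pair{P_i}{s}\mid P_i\subseteq S,\ s\in K_i\}$ for every position $S$.
\end{lemma}
\begin{proof}
We have $\Sent(A)=V\cup\{\bot\}$, so the SBAF is over $V$. The stated set is $\sarg(S)$, which contains $\warg(S)$.

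For the other inclusion, let $s\in K_i$. An attacker of $\pair{P_i}{s}$ cannot have conclusion $\bot$, so it is some $\pair{P_j}{t}$ with $t\in K_j$. Then $K_i\cup K_j$ is not compatible, and neither is $P_i\cup P_j$. As $P_i$ and $P_j$ are each compatible, there is some $p\in P_i\cap\inc{P_j}$, and $\pair{P_i}{p}$ attacks $\pair{P_j}{t}$. Thus the set $\{\pair{P_i}{p}\mid p\in P_i\}$ defends $\pair{P_i}{s}$ for every $s\in K_i$. In particular it is self-defending. If $P_i\subseteq S$, it lies in $\Init(S)$ by (F1), and so $\pair{P_i}{s}\in R_1(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Clearly (iii) implies (i).

Assume (i). By Theorem~\ref{thm:op}, only Persistence needs to be checked. Let $P$ be a reason for $c$. Applying \eqref{eq:persist} with $S=P$ and $T=Q_P$ gives $c\in\rho(Q_P)\sm Q_P$. By minimality, $Q_P=P$. Now \eqref{eq:persist} gives $P\cup\{c\}\subseteq\rho(T)$ for all positions $T\supseteq P$.

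Assume (ii). Take the pair $(P,P\cup\{c\})$ whenever $P$ is a reason for $c$, and the pair $(\{t\},\{t\})$ whenever $t\in V$ is not retractable. Each such pair $(P,K)$ satisfies
\begin{equation}\label{eq:pairs}
P\subseteq T\quad\Longrightarrow\quad K\subseteq\sigma(T)
\end{equation}
for all positions $T$, and $P\neq\emptyset$ by Doubt. If $P_i\cup P_j$ is compatible, then $K_i\cup K_j\subseteq\sigma(P_i\cup P_j)$ is compatible as well; this includes the case $i=j$. So Lemma~\ref{lem:blocks} applies. In the resulting SBAF,
\[
\Conc(\warg(S))\sm S=\sigma(S)\sm S.
\]
Here $\subseteq$ follows from \eqref{eq:pairs}, and $\supseteq$ holds because $S$ contains a reason for each $c\in\sigma(S)\sm S$. Hence every step satisfies \eqref{eq:between}, and $\sigma$ is constant along runs. For $W=\rho(S)$, the displayed equation gives $\sigma(W)\subseteq W$. By Conservatism, $W\sm\sigma(W)\subseteq W\cap\inc{W}=\emptyset$. Therefore $\sigma(S)=\sigma(W)=W=\rho(S)$, which proves (iii).

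We turn to saturation. If $m_t\in A$ and $t\in S$, then $m_t\in E_S$ by (F3), so $t\in\rho(S)$. Thus a retractable sentence has no minimal argument. In a saturated SBAF, two retractable sentences are therefore never incompatible. A retractable sentence is incompatible with some member of $\Sent(A)$ by Conservatism, so a strongly saturated SBAF has none. Conversely, the SBAF built above has no undercutters, and it contains $m_\bot$ as well as $m_t$ for every $t$ that is not retractable. It is thus saturated if the retractable sentences form a compatible set, and strongly saturated if there are none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:least}]
Let the SBAF be voiced and let $W\supseteq S$ be weakly adequate. By \eqref{eq:persist}, $G_S\subseteq\rho(W)=W$. So $S\cap\inc{G_S}=\emptyset$, and $S\subseteq\rho(S)\subseteq W$. Since $\rho(S)$ is weakly adequate, this proves the first claim. If $S=W\cap W'$ for weakly adequate $W$ and $W'$, it gives $\rho(S)=S$.

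Both decision problems are in NP, as both kinds of adequacy can be checked in polynomial time. For hardness, take a CNF formula with clauses $C_1,\dots,C_m$. Use the set $\Lit$ of all literals over its variables as sentences, with complementary literals incompatible.

For weak adequacy, add sentences $p,t,f_1,\dots,f_m,\bot$ with $f_k\in\inc{t}$ and $\bot\in\inc{\bot}$. Take the argument $\pair{\Lit\cup\{t,\bot\}}{\bot}$ and the arguments $a_k=\pair{\{p\}}{f_k}$ with $U(a_k)=C_k$. No $a_k$ is attacked. A position $T\supseteq\{p,t\}$ contains no $f_k$, and $a_k\in\warg(T)$ iff $T\cap C_k=\emptyset$. So $T$ is weakly adequate iff it meets every clause. Such a $T$ exists iff the formula is satisfiable.

For strong adequacy, add instead $p,q,z_1,\dots,z_m$, where $z_k$ is incompatible with itself and with the members of $C_k$. Take the minimal arguments for all literals and all $z_k$, and $a=\pair{\{p\}}{q}$ with $U(a)=\{z_1,\dots,z_m\}$. This SBAF is strongly saturated. For a position $T\ni p$ we have $a\in\sarg(T)$, and $\sarg(T)$ defends $a$ iff $T$ meets every clause. Minimal arguments defend themselves. So $\{p,q\}$ has a strongly adequate superset iff the formula is satisfiable.
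\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}(a)]
Suppose that a voiced SBAF explains the observations, and write $Q_i=Q_{S_i}$. We claim that $Q_i\subseteq P_i$ for all $i$ throughout the pruning. This holds at the start by \eqref{eq:rho}. While it holds, \eqref{eq:persist} shows that
\[
Q_i\cup G_i\cup G_j\subseteq\rho(P_i\cup P_j)
\]
whenever $P_i\cup P_j$ is compatible. In that case $Q_i\cap\inc{G_j}=\emptyset$, so no member of $Q_i$ is deleted. This proves the claim, and the same inclusion gives (O3). Condition (O1) follows from \eqref{eq:rho}. If $P_i=\emptyset$, then $G_i\subseteq\rho(\emptyset)=\emptyset$ by \eqref{eq:persist}, which gives (O2). If $P_i\subseteq T_j$, then $G_i\subseteq\rho(T_j)=T_j$, which gives (O4).

Conversely, suppose that the observations pass. For each $i$ with $G_i\ne\emptyset$, take the pair $(P_i,K_i)$ with $K_i=P_i\cup G_i\subseteq T_i$. By (O2), $P_i\neq\emptyset$. Let $P_i\cup P_j$ be compatible. Since pruning has stopped, $P_i\cap\inc{G_j}$ and $P_j\cap\inc{G_i}$ are empty. Together with (O3), this shows that $K_i\cup K_j$ is compatible. Lemma~\ref{lem:blocks} now gives an SBAF with at most $m|V|+2$ arguments.

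Starting from $S_j$, add the members of $G_j$ one at a time. None of them removes a member of $P_j\cup G_j$, so each addition is a step by Lemma~\ref{lem:blocks}. This run ends in $(S_j\sm\inc{G_j})\cup G_j$, which is $T_j$ by (O1) and the compatibility of $T_j$. By (O4), $T_j$ is weakly adequate. Hence $\rho(S_j)=T_j$ by Theorem~\ref{thm:op}(a).

There are at most $m|V|$ deletions, so both the test and the construction take polynomial time.
\end{proof}

The next lemma holds in every SBAF. It traces conflicts with an agent's final arguments back to initial beliefs.

\begin{lemma}\label{lem:peace}
Let $S,T$ be positions and let $Y\subseteq A$ be self-defending.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ attacks $\warg(T)$, then $Y$ attacks $\Init(T)$.
\item If $Y$ attacks $E_T$, then some $y\in Y$ with $\Conc(y)\notin T$ attacks $E_T$.
\item If $E_S$ attacks $E_T$, then $\Conc(E_S)$ meets $S\sm T$.
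\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $Y$ attacks $R_{k+1}(T)$, then $R_k(T)$ attacks $Y$, and so $Y$ attacks $R_k(T)$. Repeat this down to $k=0$.

(b) Take a maximal run $T=T_0\Rightarrow T_1\Rightarrow\cdots$ with $T_j=T_{j-1}*c_j$. Let $i$ be least such that $Y$ attacks $\warg(T_i)$. By (a), some $y\in Y$ attacks some $z\in\Init(T_i)\subseteq E_T$. The position $T_i$ contains $\Sent(z)$ and is disjoint from $U(z)$, so $\Conc(y)\notin T_i$. Suppose $\Conc(y)\in T$. Then $\Conc(y)\in\inc{c_j}$ for some $j\le i$ by \eqref{eq:run}. So $y$ attacks an argument for $c_j$ in $\warg(T_{j-1})$, contradicting the choice of $i$.

(c) Take a maximal run $S=S_0\Rightarrow S_1\Rightarrow\cdots$ with $S_j=S_{j-1}*c_j$. Let $i$ be least such that $\warg(S_i)$ attacks $E_T$. By (F4) and (a), $E_T$ attacks $\Init(S_i)$, and so $\Init(S_i)$ attacks $E_T$. By (b), some $y\in\Init(S_i)\subseteq E_S$ with $\Conc(y)\notin T$ attacks $E_T$. If $\Conc(y)=c_j$ for some $j\le i$, then $\warg(S_{j-1})$ attacks $E_T$, contradicting the choice of $i$. As $\Conc(y)\in S_i$, it follows that $\Conc(y)\in S$.
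\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}(b)]
Take a CNF formula with variables $x_1,\dots,x_n$, where $n\ge1$, literals $\Lit$, and clauses $C_1,\dots,C_r$. Let $V=\Lit\cup\{p_1,\dots,p_r,c,w,g,h\}$, where only $g$ and $h$ are incompatible. Put
\[
X=\Lit\cup\{p_1,\dots,p_r,c\},\qquad Z_i=(X\sm\{x_i,\neg x_i\})\cup\{w\}.
\]
The observations are, for all $k\le r$ and $i\le n$,
\[
(\{p_k\},\{p_k,c\}),\quad (\{p_k\}\cup C_k,\{p_k\}\cup C_k),\quad (X,X\cup\{g\}),\quad (Z_i,Z_i\cup\{h\}).
\]

Suppose that an SBAF explains them, and let $F=\Lit\cap\Conc(E_X)$. Since $g\in\Conc(E_X)$ and $h\in\Conc(E_{Z_i})$, the set $E_X$ attacks $E_{Z_i}$. By Lemma~\ref{lem:peace}(c), $F$ contains $x_i$ or $\neg x_i$ for each $i$.

Now fix $k$. We have $c\in\Conc(E_{\{p_k\}})$ but $c\notin\rho(\{p_k\}\cup C_k)$. So Lemma~\ref{lem:replay}(i) cannot apply to $\{p_k\}$ and $\{p_k\}\cup C_k$, and some $\ell\in C_k$ lies in $U(E_{\{p_k\}})$. As $\{p_k\}\subseteq X$, Lemma~\ref{lem:peace}(c) shows that $E_{\{p_k\}}$ does not attack $E_X$. By (F4), $E_X$ does not attack $E_{\{p_k\}}$ either, so $\ell\notin F$. Thus $\Lit\sm F$ meets every clause and contains no complementary pair. The formula is satisfiable.

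Conversely, let $F$ be the set of false literals of a satisfying assignment. Take three groups of arguments, none of them minimal:
\begin{itemize}
\item $\pair{\{p_k\}}{c}$, with undercutters $C_k\sm F$;
\item $\pair{X}{s}$ for $s\in F\cup\{g\}$, with undercutter $w$;
\item $\pair{Z_i}{s}$ for $s\in\{w,h\}$, with undercutters $F\cap\{x_i,\neg x_i\}$.
\end{itemize}
This SBAF is over $V$, and all its attacks are between the second and the third group. The first group is unattacked, so $\{p_k\}\Rightarrow\{p_k,c\}$. The arguments $\pair{X}{\ell}$ with $\ell\in F$ together attack the whole third group. They thus lie in $\Init(X)$ and defend $\pair{X}{g}$, so $X\Rightarrow X\cup\{g\}$. Likewise, $\pair{Z_i}{w}$ attacks the whole second group, so $Z_i\Rightarrow Z_i\cup\{h\}$. Each resulting position $T$ contains $\Conc(\sarg(T))$ and is therefore weakly adequate. Finally, $\sarg(\{p_k\}\cup C_k)=\emptyset$, because $C_k\sm F\neq\emptyset$ and the other two groups have the premise $c$. So all observations are explained.
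\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
\emph{Suppose $c\in\rho(S)$.} If a position $T$ contains $\Conc(R_1(T))$, then $R_1(T)$ is a self-defending subset of $B(T)$. In that case $R_1(T)=R_0(T)=\warg(T)$, and $T$ is weakly adequate. We can therefore choose a maximal run $S=S_0\Rightarrow\dots\Rightarrow S_k$ in which each $c_i$ is the conclusion of some $a_i\in R_1(S_{i-1})$.

The proponent plays in phases, starting with the phase $i$ for which $c=c_i$. In phase $i$, the proponent first plays $a_i$ and then answers every counterargument from $\Init(S_{i-1})$. This is possible because that set defends $a_i$ and itself. All these arguments lie in $\sarg(S_{i-1})$, and the answers to counterarguments have their conclusions in $S_{i-1}$. So a doubted sentence lies in $S_{i-1}\sm S$ and equals some $c_j$ with $j<i$. An objection lies in $S\sm S_{i-1}$ and is incompatible with some $c_j$ with $j<i$. In both cases the proponent moves to phase $j$. Thus the proponent can always answer, and there are at most $k$ challenges.

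\emph{Suppose $c\notin\rho(S)$.} Write $G=G_S$ and $X=S\cup G$, so that $X\sm\inc{G}=\rho(S)$. Call an argument $a$ \emph{sheltered} if $\Prem(a)\subseteq X$ and $U(a)\cap S\subseteq\inc{G}$. If $E_S$ does not attack $a$, then $\Sent(a)\cap\inc{G}=\emptyset$ and $U(a)\cap G=\emptyset$ by \eqref{eq:rho}. Consequently,
\begin{equation}\label{eq:shelter}
\text{every sheltered argument not attacked by $E_S$ lies in }\sarg(\rho(S)).
\end{equation}
Let $Y_0$ be the set of sheltered arguments with conclusion in $X$. Let $Y_{k+1}$ be the set of members of $Y_k$ that $Y_k$ defends. This decreasing sequence stabilises at a self-defending set $Y$.

A member of $Y$ with conclusion outside $S$ has its conclusion in $G\subseteq\Conc(E_S)$, so it does not attack $E_S$. By Lemma~\ref{lem:peace}(b), $Y$ does not attack $E_S$, and by (F4), $E_S$ does not attack $Y$. Hence $Y\subseteq\sarg(\rho(S))$ by \eqref{eq:shelter}, and $\Conc(Y)\subseteq X\sm\inc{G}=\rho(S)$. So $Y\subseteq E_S$ by (F1). A sheltered argument defended by $Y$ is thus defended by $E_S$, and it belongs to $E_S$ by (F4), \eqref{eq:shelter} and (F2). In particular,
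\begin{equation}\label{eq:closed}
\text{every sheltered argument defended by $Y$ has its conclusion in $X$.}
\end{equation}

Call a challenge \emph{good} if it doubts some $s\notin X$ or objects with some $u\in S\sm\inc{G}$. Every answer to a good challenge has its conclusion outside $X$. For objections this holds because $\inc{u}$ meets neither $S$ nor $G$. The opening challenge is good.

The sceptic makes a good challenge whenever one is available. Suppose that the answer $a$ to a good challenge allows none. Then $a$ is sheltered, and by \eqref{eq:closed} it is not defended by $Y$. The sceptic counters with an attacker of $a$ that $Y$ does not attack, so any answer $a'$ lies outside $Y$. If $a'$ allows no good challenge, then $a'\in Y_0$, and so $a'\in Y_k\sm Y_{k+1}$ for some $k$. The sceptic counters with an attacker of $a'$ that $Y_k$ does not attack. The next answer lies outside $Y_k$, so it either allows a good challenge or has a smaller index. Continuing in this way, after finitely many rounds the proponent is stuck or a good challenge is made. The sceptic is never stuck, and every infinite play contains infinitely many challenges. So the sceptic wins.
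\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buchi}]
We write the doubt game as a graph of linear size by routing attacks through sentences. Let $\mathsf{P}$ be the proponent, $\mathsf{S}$ the sceptic, and $Z$ either of them. For all $s\in\Sent(A)$ and $a\in A$ there are the following vertices.
\begin{itemize}
\item $\mathit{doubt}(s)$ and $\mathit{object}(s)$ belong to $\mathsf{P}$ and are marked. The former leads to $\mathit{answer}(a)$ for each $a$ with conclusion $s$. The latter leads to $\mathit{doubt}(t)$ for each $t\in\inc{s}$.
\item $\mathit{answer}(a)$ and $\mathit{reply}(a)$ belong to $\mathsf{S}$. They stand for $a$ played after a challenge and after a counterargument, respectively. They lead to the challenges permitted by the rules, to $\mathit{against}_{\mathsf{S}}(s)$ for $s\in\Sent(a)$, and to $\mathit{for}_{\mathsf{S}}(u)$ for $u\in U(a)$.
\item $\mathit{counter}(a)$ belongs to $\mathsf{P}$. It leads to $\mathit{against}_{\mathsf{P}}(s)$ for $s\in\Sent(a)$, and to $\mathit{for}_{\mathsf{P}}(u)$ for $u\in U(a)$.
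\item $\mathit{against}_Z(s)$ and $\mathit{for}_Z(s)$ belong to $Z$. The former leads to $\mathit{for}_Z(t)$ for $t\in\inc{s}$. For each $a$ with conclusion $s$, the latter leads to $\mathit{reply}(a)$ if $Z=\mathsf{P}$, and to $\mathit{counter}(a)$ if $Z=\mathsf{S}$.
\end{itemize}
Each dead end is given an edge to a loop that is losing for its owner. Play from $\mathit{doubt}(c)$ is the doubt game for $c$, with each move split into a bounded number of choices by the same player. By Theorem~\ref{thm:game}, solving this game gives $G_S$, and \eqref{eq:rho} then gives $\rho(S)$. The graph is built in linear time and has $O(|A|+|\Sent(A)|)$ vertices, so the time bound follows from \cite{CH}.

Conversely, take a B\"uchi game. Give each unmarked vertex $v$ a new marked predecessor whose only successor is $v$. It then suffices to find the winners at marked vertices. A \emph{move} at $v$ is a pair $\mu=(v,W)$. Here $W$ consists of one successor of $v$ if $v$ belongs to the proponent, and of all successors otherwise.

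Take a sentence $x_v$ for each vertex, a sentence $e_\mu$ for each move, and a sentence $y_v$ for each unmarked vertex. The only incompatible pairs are $x_v,y_v$. The arguments are all $m_{y_v}$ and, for each move $\mu=(v,W)$,
\[
a_\mu=\pair{\{e_\mu\}\cup\{x_w\mid w\in W\text{ marked}\}}{x_v},
\]
with $U(a_\mu)=\{y_w\mid w\in W\text{ unmarked}\}$. This SBAF is saturated and has linear size. Let $S$ consist of all $e_\mu$ and all $x_v$ with $v$ unmarked.

Consider the doubt game for $S$ after the proponent has played $a_{(v,W)}$. No objection is possible. Answers to counterarguments have their conclusions in $S$, so only premises can be doubted. The sceptic can choose some $w\in W$, by doubting $x_w$ if $w$ is marked and by countering with $m_{y_w}$ if it is not. In both cases the legal answers are exactly the $a_\mu$ with $\mu$ a move at $w$. The only other option is to \emph{stall}: if $v$ is unmarked and $v\notin W$, the sceptic can counter with $m_{y_v}$. The proponent can then repeat $a_{(v,W)}$.

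Without stalling, this is the given B\"uchi game, with one challenge for each visit to a marked vertex. A sceptic who wins the B\"uchi game wins the doubt game by never stalling. A proponent who wins it wins the doubt game by repeating after each stall, since stalls are not challenges and a play that stalls forever has finitely many challenges. By determinacy and Theorem~\ref{thm:game}, the proponent wins from a marked vertex $v$ iff $x_v\in\rho(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(a) We first extend \cite[Lemma 7]{MVY}: if a conflict-free $E\subseteq A$ defends $a$, then $U(a)\cap\Sent(E)=\emptyset$. Suppose $u\in U(a)\cap\Sent(b)$ with $b\in E$. If $u=\Conc(b)$, then $E$ attacks $a$, contradicting (F4). Otherwise $u$ is a premise, so $m_u$ is in $A$ and attacks $a$. Then $E$ has a conclusion in $\inc{u}$ and attacks $b$, again a contradiction. Since every set supports its members, $E$ is therefore weakly coherent iff it is conflict-free and
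\[
E=\{a\in A\mid E\text{ defends and supports }a\}.
\]

In the doubt framework, the conflict-free sets are the conflict-free subsets of $A$. Such a set $E$ defends no $d_s$, since it would have to attack $d_s$, contradicting (F4). It attacks $d_s$ iff $s\in\Sent(E)$. So it defends $a\in A$ in the doubt framework iff it defends and supports $a$ in the SBAF. The displayed equation thus says that $E$ is complete in the doubt framework.

(b) One inclusion follows from (a), as $\emptyset$ is always weakly coherent. For the other, take an AF in which $\emptyset$ is complete. Use its arguments and a new $p$ as pairwise compatible sentences. For each argument $x$, let $a_x=\pair{\{p\}}{x}$, and let $U(a_x)$ be the set of attackers of $x$. No undercutter is a premise, so the SBAF is premise-voiced. The map $x\mapsto a_x$ is an isomorphism of attack graphs. A non-empty set supports every argument, so by the equation in (a) it is weakly coherent iff it is complete. The empty set is both.

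(c) Take pairwise compatible sentences $p,q,c,u,v$ and the arguments $m_p$, $m_q$, $a=\pair{\{p,q\}}{c}$ and $b=\pair{\{u\}}{v}$, with $U(a)=\{u\}$ and $U(b)=\emptyset$. There are no attacks. The sets $\{m_p\}$, $\{m_q\}$, $\{m_p,m_q,a\}$ and $\{m_p,m_q,b\}$ are weakly coherent, but $\{m_p,m_q\}$ is not.

Suppose that the first four sets are complete in some AF. Then $\{m_p,m_q\}$ is conflict-free and a union of admissible sets, so it is admissible. Repeatedly adding all defended arguments yields its least complete superset \cite{Dung}. That superset is contained in both $\{m_p,m_q,a\}$ and $\{m_p,m_q,b\}$. Hence $\{m_p,m_q\}$ is itself complete, and the two families differ.
\end{proof}

\end{document}
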